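# Remote State Estimation of Nonlinear Non-Gaussian Systems with a Smart Sensor: A Posterior-Based Schedule Within a Factor Three of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a posterior-based stochastic event-triggered (SET) schedule can be from the jointly optimal scheduler and estimator. The system is an arbitrary random sequence whose states have finite second moments. The channel is reliable, and a packet conveys the sensor's information; for hidden Markov models its local posterior suffices. A self-consistent mechanism is proposed whose odds of transmission are proportional to a discrepancy between posteriors. It uses no look-ahead, yet on every horizon its excess mean square error plus communication cost is at most three times the optimum. The same factor holds for the Kullback–Leibler loss under finite mutual information, and the factor four holds for the squared Wasserstein loss. Conversely, no trigger designed only from the received data and the current predictive law of the local posterior guarantees a factor below three. Finally, the exponential Wasserstein mechanism of Hu, Chen, Wang and Yu, with the same packets and a rule for selecting its fixed point, is shown to be within a factor 28.

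## I. Introduction

An event-triggered schedule trades estimation accuracy against transmissions. The best trade-off is hard to find because silence carries information, so the scheduler and the estimator each depend on the other. Optimal pairs are known under strong symmetry assumptions, such as scalar linear dynamics with symmetric unimodal noise [3]–[5]. For a class of linear systems with a prescribed estimator, a quadratic threshold is within a factor six of optimal [6]; see [7] for unstable systems. Without symmetry the design problem can have many local optima [8]. For nonlinear systems with general noise, the recent co-design method [9] uses reinforcement learning and is evaluated empirically.

SET mechanisms were introduced in [2] to keep the posterior Gaussian. Hu, Chen, Wang and Yu [1] proposed that the trigger should compare the posterior after a transmission with the posterior after silence; an earlier divergence-based trigger appears in [10]. The rule of [1] is self-referential, because the second posterior depends on the trigger. For linear Gaussian systems, [1] solves this fixed-point problem and supports the advantage of the rule by simulation.

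Two questions remain. Is a posterior-based trigger close to optimal, and does the idea work beyond Gaussian systems? In the Gaussian setting of [1], silence does not move the mean. In general it does, and self-consistency then turns out to yield a guarantee that holds uniformly over all dynamics.

The results assume a reliable channel, finite second moments, and packets that convey the sensor's information rather than only its latest measurement. The contributions are as follows.

1) A posterior-based mechanism is constructed for arbitrary systems. Against all causal scheduler–estimator pairs, it is within a factor 3 for the mean square error, 3 for the Kullback–Leibler (KL) loss under finite mutual information, and 4 for the squared Wasserstein loss. No linearity, symmetry, stability or Markov property is needed.

2) No filter-based mechanism, in the sense of Section II-C, guarantees a factor below 3. The minimax ratio of this class is therefore exactly 3 for the mean square and KL losses.

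3) The exponential Wasserstein rule of [1] is within a factor 28 if its fixed point is suitably selected. A wrong fixed point, or an innovation-based SET rule with any constant weight, can lose an unbounded factor.

The proof treats the paths on which a competing scheduler has already transmitted as outliers. Comparing the mass removed from inliers and outliers is the basic device of filtering in robust statistics [11], [12]. Charging both members of a pair goes back to vertex cover [13], and balancing a running cost against a fixed price goes back to rent-or-buy problems [14].

**Notations:** $\mathcal P$ is the set of probability laws on $\mathbb R^n$ with finite second moment, and $\hat x(\pi)$ is the mean of $\pi\in\mathcal P$. For a finite nonnegative measure $G$ on $\mathcal P$, write $G(f)=\int f\,dG$, and let $fG$ be the measure with density $f$. The mixture of $G$ is $\overline G=\int\pi\,G(d\pi)/G(1)$. Also, $\|x\|_\Gamma^2=x^\top\Gamma x$ with $\Gamma\ge0$, and $[t]_+=\max(t,0)$.

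## II. Problem Formulation

### A. Divergences Between Posteriors

The loss $d$ is one of
$$
d_{\rm M}(\pi,b)=\|\hat x(\pi)-\hat x(b)\|_\Gamma^2,\qquad d_{\rm KL}(\pi,b)=\int\ln\frac{d\pi}{db}\,d\pi,\qquad d_{\rm W}(\pi,b)=\inf\mathbb E\|X-U\|_\Gamma^2,
$$
where the infimum is over couplings of $X\sim\pi$ and $U\sim b$. Write $d_b=d(\cdot,b)$ and $v(G)=\inf_{b\in\mathcal P} G(d_b)$.

The following standard facts will be used. For $d_{\rm M}$ and $d_{\rm KL}$, the infimum $v(G)$ is attained at $b=\overline G$. For $d_{\rm M}$ and $d_{\rm W}$, $\sqrt d$ is a pseudometric and $d(\overline G,b)\le G(d_b)/G(1)$. Optimal couplings can be chosen measurably [15].

A symmetric kernel $K_\nu\ge0$ is attached to each loss. For $d_{\rm M}$ and $d_{\rm W}$, let $K_\nu=d$. For $d_{\rm KL}$, let $f=d\pi/d\nu$, $f'=d\pi'/d\nu$ and
$$
K_\nu(\pi,\pi')=\int(f-f')\big(\psi(f)-\psi(f')\big)d\nu,\qquad \psi(f)=\frac{f\ln f}{f-1}=\int_0^\infty\frac{f\,ds}{(1+s)(f+s)}. \tag{1}
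$$
The function $\psi$ is continuous, increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$.

### B. System Description

Let $(x_k,z_k)_{k\ge1}$ be any random sequence of states $x_k\in\mathbb R^n$ and Euclidean measurements $z_k$, with known law. The sensor's local posterior $\pi_k$ is the law of $x_k$ given $z_{1:k}$.

**Assumption 1:** $\mathbb E\|x_k\|^2<\infty$ for each $k$. When $d=d_{\rm KL}$, the mutual information between $x_k$ and $z_{1:k}$ is also finite for each $k$.

If $\varsigma_k=1$, a packet is sent and the estimator learns $z_{1:k}$. If $\varsigma_k=0$, it observes only the silence. Its information up to time $k$ is denoted by $\mathcal I_{1:k}$.

A *scheme* chooses $\varsigma_k$ from $z_{1:k}$ and an output $b_k\in\mathcal P$ from $\mathcal I_{1:k}$. It may use private or shared random seeds independent of the system. For a price $\lambda>0$, its cost is
$$
J_T=D_T+\lambda N_T,\qquad D_T=\sum_{k=1}^T\mathbb E\,d(\pi_k,b_k),\qquad N_T=\sum_{k=1}^T\mathbb E\,\varsigma_k .
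$$
Let $J_T^*$ be the infimum of $J_T$ over all schemes for the given system and horizon.

By orthogonality, $\mathbb E\,d_{\rm M}(\pi_k,b_k)$ is the mean square error of $\hat x(b_k)$ minus that of the local filter. A factor proved for $J_T$ therefore also holds with the total mean square error.

**Remark 1:** In a hidden Markov model, the law of future local posteriors given $z_{1:k}$ depends only on $\pi_k$. The mechanisms constructed below then need to send only $\pi_k$. This is the local Kalman estimate for a linear Gaussian system. It is the state itself for a fully observed Markov system, which is the setting of [9]. In [1], by contrast, a packet contains only $z_k$.

### C. Posterior-Based SET Mechanism

Let $\Lambda_k$ be the law of $\pi_k$ given $\mathcal I_{1:k-1}$, which both ends know. Call a probability measure $\Lambda$ on $\mathcal P$ *regular* if $\overline\Lambda\in\mathcal P$ and $\Lambda(d_{\overline\Lambda})<\infty$. By Assumption 1, $\Lambda_k$ is almost surely regular.

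A *window* is a measurable function $q:\mathcal P\to[0,1]$. It defines the trigger
$$
\varsigma_k=0\iff\vartheta_k\le q_k(\pi_k),
$$
where the $\vartheta_k$ are independent, uniform on $[0,1]$ and private to the sensor.

A mechanism is *filter-based* if $q_k$ is determined by $(\mathcal I_{1:k-1},\Lambda_k)$, through a rule that may depend on $d$ and $\lambda$ but not otherwise on the system. This covers any fixed deterministic or stochastic test that compares $\pi_k$ with the remote prior or with the posterior under silence. It excludes look-ahead and private memory of past errors. A mechanism has *ratio* $\rho$ if $J_T\le\rho J_T^*$ for all $T$ and all systems satisfying Assumption 1.

For a regular $\Lambda$ and a window with $q>0$ $\Lambda$-almost everywhere, put
$$
Z=\Lambda(q),\qquad\Lambda^0=q\Lambda/Z,\qquad\nu=\overline{\Lambda^0},\qquad h_q(\pi)=\int K_\nu(\pi,\pi')\,\Lambda^0(d\pi'). \tag{2}
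$$
Thus $h_q(\pi)$ is the average discrepancy between $\pi$ and the local posteriors that remain plausible after silence. The proposed mechanism takes $\Lambda=\Lambda_k$ and uses such a window satisfying, $\Lambda$-almost everywhere,
$$
\lambda\,(1-q)=q\,h_q. \tag{3}
$$
In words, the odds of transmitting are $h_q/\lambda$. The estimator outputs $\pi_k$ after a transmission and $\nu$ after silence.

The next section addresses three problems:

- the solvability of (3);
- the comparison of the resulting cost with $J_T^*$;
- the best ratio that any filter-based mechanism can have.

## III. Main Results

Two lemmas are needed, and both are proved in the Appendix. Let $\gamma=1/2$ for $d_{\rm M}$ and $d_{\rm KL}$, and $\gamma=1$ for $d_{\rm W}$.

**Lemma 1:** Let $\Lambda^0$ be regular with mixture $\nu$, and write $\langle G,H\rangle=\iint K_\nu\,dG\,dH$.

1) $\langle G,G\rangle\le2G(d_b)$ for all $0\le G\le\Lambda^0$ and $b\in\mathcal P$.

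2) $\Lambda^0(d_\nu)\le\gamma\langle\Lambda^0,\Lambda^0\rangle$, with equality for $d_{\rm M}$ and $d_{\rm KL}$.

**Lemma 2:** Let $\kappa\ge0$. Suppose that, almost surely, each window $q=q_k$ of a filter-based mechanism satisfies
$$
[G(q)-\kappa B(q)]_+\ \ge\ G(1)-\kappa B(1)-\frac{1+\kappa}{\lambda}\,G(d_b) \tag{4}
$$
for every decomposition $\Lambda_k=G+B$ into nonnegative measures and every $b\in\mathcal P$. Then $\lambda N_T\le(1+\kappa)J_T^*$ for all $T$.

### A. Estimator Design

**Theorem 1:** Let Assumption 1 hold.

1) For each of the three losses and every regular $\Lambda$, equation (3) has a solution, which can be selected measurably in $\Lambda$. The resulting output is the exact law of $x_k$ given $\mathcal I_{1:k}$, so its mean is the minimum mean square error estimate.

2) For $d_{\rm M}$ the solution is unique. With $Y=\Gamma^{1/2}\hat x(\pi)$, it is
$$
q=\frac{\lambda}{\lambda+\|Y-a\|^2+\varrho},\qquad a=\Lambda^0(Y),\quad\varrho=\Lambda^0(\|Y-a\|^2), \tag{5}
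$$
and $(a,\sqrt{\varrho+\lambda/2})$ is the unique minimizer over $\mathbb R^n\times(0,\infty)$ of
$$
F(a,u)=\Lambda\Big(\ln\frac{u^2+\lambda/2+\|Y-a\|^2}{u}\Big).
$$

**Proof:** 1) Write $\bar\pi=\overline\Lambda$ and $c=d_{\bar\pi}\in L^1(\Lambda)$. For $R\ge1$ define
$$
\mathcal K=\{q:\ 0<q\le1,\ \Lambda(1/q)\le R\},\qquad\mathcal Tq=\frac{\lambda}{\lambda+h_q}.
$$
The set $\mathcal K$ is convex and bounded in the separable space $L^2(\Lambda)$, and closed by Fatou's lemma. It is therefore compact and metrizable in the weak topology. Jensen's inequality gives $Z\ge1/R$ on $\mathcal K$.

We first show that, on $\mathcal K$,
$$
\Lambda(h_q)\le2\Lambda(c)+2\Lambda^0(c)+\ln R+1. \tag{6}
$$
For $d_{\rm M}$ and $d_{\rm W}$ this follows from $K_\nu(\pi,\pi')\le2c(\pi)+2c(\pi')$.

For $d_{\rm KL}$, take jointly measurable densities $p_\pi=d\pi/d\bar\pi$. Then $\Lambda(p_\cdot(x))=1$ for $\bar\pi$-almost every $x$, and $\theta(x):=\frac{d\nu}{d\bar\pi}(x)=\Lambda(q\,p_\cdot(x))/Z$. Jensen's inequality gives
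$$
0<\theta\le R,\qquad\int\theta^{-1}d\bar\pi\le Z\Lambda(1/q)\le R. \tag{7}
$$
Since $d_\nu(\pi)=c(\pi)-\int\ln\theta\,d\pi$, it follows that $\Lambda(d_\nu)\le\Lambda(c)+\ln R$. Expanding (1) with $\Lambda^0(f')=1$ and $(f-1)\psi(f)=f\ln f$ yields
$$
h_q(\pi)=d_\nu(\pi)+\Lambda^0(d_\nu)+\int\bar\psi\,d(\nu-\pi),\qquad\bar\psi(x)=\Lambda^0\Big(\psi\Big(\frac{p_\cdot(x)}{\theta(x)}\Big)\Big). \tag{8}
$$
Here $0\le\bar\psi\le1$ by concavity, and $\Lambda^0(d_\nu)\le\Lambda^0(c)$. This proves (6).

Choose $M\ge0$ with $\Lambda([c-M]_+)\le\lambda/4$. Then $\Lambda^0(c)\le M+\lambda R/4$, and hence
$$
\Lambda(1/\mathcal Tq)=1+\frac{\Lambda(h_q)}\lambda\le1+\frac{2\Lambda(c)+2M+1+\ln R}{\lambda}+\frac R2 .
$$
So $\mathcal T$ maps $\mathcal K$ into itself when $R$ is large.

Next let $q_j\to q$ weakly in $\mathcal K$. As the windows are uniformly bounded, $\Lambda(q_jg)\to\Lambda(qg)$ for all $g\in L^1(\Lambda)$. For $d_{\rm M}$ and $d_{\rm W}$ this gives $h_{q_j}\to h_q$ pointwise.

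For $d_{\rm KL}$ it gives $\theta_j\to\theta$ almost everywhere. By (7), $\nu_j\to\nu$ in total variation and $\ln\theta_j\to\ln\theta$ in $L^1(\bar\pi)$. Thus $d_{\nu_j}\to d_\nu$ in $L^1(\Lambda)$. Also $\bar\psi_j\to\bar\psi$ almost everywhere, because $\psi$ is continuous and $\psi(f)\le1+f$. By (8), $h_{q_j}\to h_q$ in measure.

In all cases $\mathcal Tq_j\to\mathcal Tq$ in $L^2(\Lambda)$. The Schauder–Tychonoff theorem now gives a fixed point, which solves (3).

The pairs $(\Lambda,\Lambda^0)$ arising from solutions form a Borel set. The Jankov–von Neumann theorem [16, Thm. 18.1] therefore gives a universally measurable selection. Finally, $x_k$ has law $\pi_k$ given $(z_{1:k},\vartheta_{1:k})$, and by Bayes' rule $\pi_k$ has law $\Lambda^0$ given $\mathcal I_{1:k-1}$ and $\varsigma_k=0$. Hence the output is the exact posterior.

2) For $d_{\rm M}$ one has $h_q=\|Y-a\|^2+\varrho$, which gives (5). Put $u^2=\varrho+\lambda/2$ and $S=u^2+\lambda/2+\|Y-a\|^2=\lambda/q$. Then
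$$
\nabla_aF=-2\Lambda\Big(\frac{Y-a}S\Big),\qquad u\,\partial_uF=\Lambda\Big(\frac{\varrho-\|Y-a\|^2}S\Big).
$$
Every solution is thus a critical point of $F$.

Any two points of $\mathbb R^n\times(0,\infty)$ lie on a line $(a_0,e^t)$ or on a semicircle $(a_0+w\tanh t,\ \|w\|/\cosh t)$ with $w\ne0$. Along these curves $S/u$ equals, respectively,
$$
e^t+\big(\tfrac\lambda2+\|Y-a_0\|^2\big)e^{-t},\qquad\frac{\frac\lambda2+\|Y-a_0-w\|^2}{2\|w\|}e^t+\frac{\frac\lambda2+\|Y-a_0+w\|^2}{2\|w\|}e^{-t}.
$$
Both have strictly convex logarithms in $t$. A critical point of $F$ is therefore its unique minimizer. $\square$

**Remark 2:** If the sensor observes the state, then $\|Y-a\|^2+\varrho=d_{\rm W}(\pi_k,\nu)$. In that case (5) is the Wasserstein criterion of [1], with the function $e^{-t}$ replaced by $1/(1+t)$. The convexity argument in part 2) is the one associated with the conformal barycenter of [17].

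### B. Performance Analysis

**Theorem 2:** Let Assumption 1 hold, and use any measurable selection of solutions of (3).

1) For every $k$,
$$
\mathbb E[d(\pi_k,b_k)\mid\mathcal I_{1:k-1}]\le\gamma\lambda\Pr(\varsigma_k=1\mid\mathcal I_{1:k-1})\le\gamma\lambda .
$$

2) For every $T$,
$$
\frac{J_T^*}{1+\gamma}\le\lambda N_T\le2J_T^* .
$$

3) For every $T$, $J_T\le3J_T^*$ for $d_{\rm M}$ and $d_{\rm KL}$, and $J_T\le4J_T^*$ for $d_{\rm W}$.

**Proof:** Let $\Lambda=\Lambda_k$. The measure $\Lambda^0\le\Lambda/Z$ is regular. Integrating (3) gives
$$
\lambda\Lambda(1-q)=Z\langle\Lambda^0,\Lambda^0\rangle. \tag{9}
$$
The conditional expected loss is $Z\Lambda^0(d_\nu)$, so part 2) of Lemma 1 proves 1). Summing over $k$ gives
$$
J_T^*\le J_T\le(1+\gamma)\lambda N_T. \tag{10}
$$

Now let $\Lambda=G+B$, and put $G^0=qG/Z$ and $B^0=qB/Z$. By (3),
$$
\lambda G(1-q)=Z\langle G^0,G^0+B^0\rangle,\qquad\lambda B(1-q)=Z\langle B^0,G^0+B^0\rangle .
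$$
All terms are finite by (9). Since the kernel is symmetric, the cross terms cancel on subtraction. Part 1) of Lemma 1 then gives
$$
\lambda\big(G(1-q)-B(1-q)\big)=Z\big(\langle G^0,G^0\rangle-\langle B^0,B^0\rangle\big)\le2ZG^0(d_b)\le2G(d_b). \tag{11}
$$
This implies (4) with $\kappa=1$. Lemma 2 yields $\lambda N_T\le2J_T^*$, which together with (10) proves 2) and 3). $\square$

**Remark 3:** The mechanism does not depend on $T$, so the same factors hold for discounted and long-run average costs. There is also a constrained form. Suppose some scheme achieves $N'>0$ expected transmissions and loss $0<D'<\infty$ on a given horizon, for $d_{\rm M}$ or $d_{\rm KL}$. Then the choice $\lambda=2D'/N'$ gives $N_T\le3N'$ and $D_T\le3D'$.

The next theorem shows that another choice of discrepancy or threshold distribution cannot improve the factor 3.

**Theorem 3:** Fix $\lambda>0$, $n=1$, $\Gamma=1$ and any of the three losses. If a filter-based mechanism, combined with any estimator based on $\mathcal I_{1:k}$, has ratio $\rho$, then $\rho\ge3$.

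**Proof:** We may assume $1\le\rho<\infty$. Fix $\delta\in(0,1/2)$. Let $\mathsf e_x$ denote the point mass at $x$. For $d_{\rm M}$ and $d_{\rm W}$ take $r^\pm=\mathsf e_{\pm\eta}$. For $d_{\rm KL}$ take $r^\pm=(1-\eta)\mathsf e_0+\eta\,\mathsf e_{\pm1}$.

On the uniform law on $\{r^+,r^-\}$, the function $v$ takes the value $c=\eta^2$ or $c=\eta\ln2$, respectively. Choose $\eta\in(0,1)$ so that $c\le\lambda\delta^2/(4\rho)$. Note that $v$ is monotone and positively homogeneous.

*Step 1: transmissions are accompanied by loss.* Let $\Lambda$ be a law on $\{r^+,r^-\}$ with both masses at least $\delta/2$. Let $q$ be the window used for $\Lambda$ after $k-1$ initial silences. Put $p=\Lambda(1-q)$ and $\ell=v(q\Lambda)$. Any estimator has conditional expected loss at least $\ell$ at such a step.

Consider a test system that is deterministic before time $k$ and has $\pi_k\sim\Lambda$. Since $J_{k-1}^*=0$, the mechanism is silent before $k$, and so it uses $q$ at time $k$. Comparison with never transmitting gives
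$$
\lambda p+\ell\le\rho\,v(\Lambda)\le2\rho c .
$$
Thus $1-q\le2p/\delta\le\delta$ at both atoms, and $\ell\ge(1-\delta)v(\Lambda)$. Substituting back gives $\lambda p\le\frac{\rho-1+\delta}{1-\delta}\ell$, that is,
$$
\lambda p+\ell\ge\frac{\rho}{\rho-1+\delta}\,\lambda p. \tag{12}
$$
The mechanism is filter-based, so these bounds hold in every system in which $\Lambda$ occurs after $k-1$ initial silences.

*Step 2: a difficult system.* Let $z_1$ encode independent fair signs $\xi_0,\xi_1,\dots$, and let $z_k=0$ for $k\ge2$. Given $z_1$, let $x_k\sim r^{y_k}$, where the sign $y_k$ is a function of $z_1$ specified below. Let $w_k^\pm$ be the probability that $\xi_0=\pm$ and that the mechanism is silent through time $k$.

Set $y_k=\xi_0$ up to the first time $T_1$ at which $\min(w_{T_1}^+,w_{T_1}^-)\le\delta$. After relabeling, $w_{T_1}^-\le\delta$. For $k>T_1$, set $y_k=\xi_k$ if $\xi_0=+$, and $y_k=-$ otherwise. Let $T\ge T_1$ be the first time at which $w_T^+\le\delta$.

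At every step $k\le T$, each value of $y_k$ occurs together with $k-1$ silences with probability at least $\delta/2$. In the second stage this holds because $\xi_k$ is independent of $\xi_0$ and of the earlier silences. Step 1 therefore applies, and each such step contributes loss at least $(1-\delta)\delta c$. One transmission at time 1 removes all loss, so $J_k\le\rho\lambda$ for all $k$. Hence $T_1$ and $T$ are finite.

The mechanism transmits by time $T$ with probability at least $1-2\delta$. Weighting (12) by the probability of $k-1$ silences and summing gives
$$
J_T\ge\frac{\rho}{\rho-1+\delta}\,\lambda(1-2\delta).
$$
A competitor transmits at time 1 exactly when $\xi_0=+$, and otherwise outputs $r^-$ forever. It has no loss, so $J_T^*\le\lambda/2$. Now $J_T\le\rho\lambda/2$ gives $\rho\ge3-5\delta$. Let $\delta\to0$. $\square$

Finally, consider the exponential rule of [1] with the true Wasserstein distance and the packets of Section II-B. Its self-consistency equation is
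$$
q_\nu=e^{-d_\nu/\lambda},\qquad\nu=\overline{q_\nu\Lambda}. \tag{13}
$$

**Theorem 4:** Let Assumption 1 hold, and let $d=d_{\rm W}$ or $d=d_{\rm M}$. At each step, measurably select a solution of (13) with $\Lambda_k(q_\nu)\ge1/2$ whenever one exists. Otherwise use any other solution, or transmit. Output the exact posterior. Then $J_T\le28J_T^*$ for all $T$.

**Proof:** Rescale $d$ so that $\lambda=1$. Since $te^{-t}\le1-e^{-t}$, one has $D_T\le N_T$. By Lemma 2, it suffices to prove (4) with $\kappa=13$. Put $m=B(1)$ and $V=G(d_b)$. The right side of (4) is $1-14(m+V)$, so we may assume $m+V<1/14$.

First we show that a solution with silence probability at least $1/2$ exists. Let $\mathcal S\nu=\overline{q_\nu\Lambda}$ and suppose $d(\nu,b)\le1/8$. The triangle inequality gives
$$
\Lambda(q_\nu)\ge G(1-d_\nu)\ge1-m-2V-\tfrac14\ge\tfrac{17}{28},\qquad q_\nu d_b\le\tfrac2e+\tfrac14<1 .
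$$
By convexity, $d(\mathcal S\nu,b)\le\frac{28}{17}(V+m)<\frac18$. Also $\mathcal S\nu\le2\overline\Lambda$. Thus $\mathcal S$ maps the convex set
$$
\{\nu\in\mathcal P:\ \nu\le2\overline\Lambda,\ d(\nu,b)\le1/8\}
$$
into itself, and this set contains $\mathcal Sb$.

Domination by $2\overline\Lambda$ gives tightness and uniformly integrable second moments. The set is therefore weakly compact, and weak convergence in it implies Wasserstein convergence. By dominated convergence, $\mathcal S$ is continuous on it. The Schauder–Tychonoff theorem gives the required solution.

Now let $(q,\nu)$ be the selected solution, so that $\Lambda(q)\ge1/2$, and put $\Delta=d(\nu,b)$. Convexity and the triangle inequality give
$$
\tfrac12\Delta\le\Lambda(q\,d_b)\le V+2B(q\,d_\nu)+2m\Delta\le V+2B(1-q)+\tfrac17\Delta .
$$
Hence $\Delta\le\frac{14}5\big(V+2B(1-q)\big)$, and
$$
G(1-q)\le G(d_\nu)\le2V+2\Delta\le14V+13B(1-q).
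$$
This implies (4) with $\kappa=13$. $\square$

## IV. Examples

### A. Systems with Rare Jumps

Let $x_k=z_k$ be independent over time, equal to $L$ with probability $\epsilon<1/2$ and to $0$ otherwise. Take $\Gamma=1$. Transmitting only the value $L$ costs $\lambda\epsilon$ per step. By Theorem 2, mechanism (5) costs at most $3\lambda\epsilon$ per step.

An innovation-based SET rule [2] uses the window $\exp(-\omega(z_k-\epsilon L)^2)$. Let $L\to\infty$, with $\omega\ge0$ tuned arbitrarily for each $L$. Along a subsequence on which $\omega L^2$ is bounded, both values remain silent with probability bounded away from zero, so the mean square error diverges. Along a subsequence on which $\omega L^2\to\infty$, the transmission probability tends to one. For every tuning, the cost is therefore at least $1/\epsilon-o(1)$ times the optimum.

The same system shows why Theorem 4 needs a selection rule. For $d_{\rm W}$ and $\nu=(1-p)\mathsf e_0+p\,\mathsf e_L$, equation (13) reads
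$$
\ln\frac p{1-p}=\ln\frac\epsilon{1-\epsilon}+\frac{(2p-1)L^2}{\lambda}.
$$
For large $L$ it has a root $p>3/4$. This solution transmits with probability at least $1-\epsilon-o(1)$, so it loses a factor of at least $(1-\epsilon)/\epsilon-o(1)$.

### B. Linear Gaussian Systems

Window (5) does not preserve Gaussianity. For linear Gaussian systems and $d_{\rm M}$, however, a Gaussian window has the same guarantee. Suppose the local Kalman estimate $\hat x_k^s$ has law $\mathcal N(\bar x_k,\Sigma_k)$ given $\mathcal I_{1:k-1}$. For $t\in[0,1]$ define
$$
q^{(t)}=\frac{\exp\big(-t\|\hat x_k^s-\bar x_k\|_\Gamma^2/\lambda\big)}{\sqrt{\det(I+2t\Gamma\Sigma_k/\lambda)}} .
$$
Conditioning with this window keeps the mean and gives the covariance $\Sigma_k(I+2t\Gamma\Sigma_k/\lambda)^{-1}$. Differentiation in $t$ then shows that $q=q^{(1)}$ satisfies
$$
\lambda(1-q)=\int_0^1q^{(t)}h_{q^{(t)}}\,dt .
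$$

Applying the calculation in (11) for each $t$ proves (4) with $\kappa=1$. Moreover, $\lambda\Lambda(1-q)=2\int_0^1v(q^{(t)}\Lambda)\,dt\ge2v(q\Lambda)$. Hence $J_T\le3J_T^*$.

By induction, the conditional law of $\hat x_k^s$ stays Gaussian. With system matrix $A$ and local error covariances $P^s$, the exact estimator is
$$
\hat x_k=\bar x_k+\varsigma_k(\hat x_k^s-\bar x_k),\qquad\bar x_{k+1}=A\hat x_k,
$$
$$
\Sigma_{k+1}=(1-\varsigma_k)A\Sigma_k(I+2\Gamma\Sigma_k/\lambda)^{-1}A^\top+P^s_{k+1|k}-P^s_{k+1|k+1}.
$$
As in [1], the exponent of the trigger is a quadratic term plus a covariance term.

## V. Conclusion

For a reliable channel whose packets convey the sensor's information, a self-consistent posterior-based trigger is within a factor three of the optimal scheme for every system satisfying Assumption 1. This holds for the mean square and KL losses, and no filter-based mechanism has a smaller worst-case ratio. For the squared Wasserstein loss, the minimax ratio lies between 3 and 4.

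These are worst-case guarantees. A design tailored to one system can do better, and propagating $\Lambda_k$ remains a nonlinear filtering problem. Packets restricted to the latest noisy measurement, lossy channels and multiple sensors are not covered.

## Appendix

### A. Proof of Lemma 1

Let $g=G(1)\le1$, and assume $g>0$.

For $d_{\rm M}$, the variance identity gives $\langle G,G\rangle=2g\,G(d_{\overline G})$. Both claims follow.

For $d_{\rm W}$, draw $U\sim b$. Given $U$, draw two independent copies $(\pi,X)$ and $(\pi',X')$ of the following pair: $\pi\sim G/g$ is independent of $U$, and given $\pi$, the pair $(X,U)$ is an optimal coupling of $\pi$ and $b$. Given $(\pi,\pi')$, the pair $(X,X')$ couples $\pi$ and $\pi'$. Therefore
$$
\langle G,G\rangle\le g^2\,\mathbb E\|X-X'\|_\Gamma^2=2g^2\,\mathbb E\|X-\mathbb E[X|U]\|_\Gamma^2\le2g^2\,\mathbb E\|X-U\|_\Gamma^2=2g\,G(d_b).
$$
This proves 1). Claim 2) follows from the convexity bound $d(\pi,\nu)\le\int d(\pi,\pi')\Lambda^0(d\pi')$.

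For $d_{\rm KL}$, regularity gives $\pi\ll\nu$ for $\Lambda^0$-almost every $\pi$. By (1),
$$
K_\nu(\pi,\pi')=\int d\nu\int_0^\infty\frac{s}{1+s}\,\frac{(f-f')^2}{(f+s)(f'+s)}\,ds .
$$
Fix $x$ with $\Lambda^0(f)=1$, which holds $\nu$-almost everywhere, and put $\bar f=G(f)/g$. The second fraction equals $\frac{f+s}{f'+s}+\frac{f'+s}{f+s}-2$. Its integral against $G\otimes G$ is thus
$$
2g(\bar f+s)\Big[G\Big(\frac1{f+s}\Big)-\frac g{\bar f+s}\Big].
$$
The bracket is nonnegative by Jensen's inequality. Since $G\le\Lambda^0$, one has $g(\bar f+s)\le1+s$, with equality when $G=\Lambda^0$. Furthermore,
$$
\int_0^\infty s\Big[G\Big(\frac1{f+s}\Big)-\frac g{\bar f+s}\Big]ds=\int_0^\infty G\Big(\frac f{\bar f+s}-\frac f{f+s}\Big)ds=G\Big(f\ln\frac f{\bar f}\Big).
$$
The integrals may be interchanged because, for each $f$, the integrand has constant sign in $s$ and its integral is at least $-\bar f/e$. If $\bar f=0$, all terms vanish.

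Integrating over $\nu$ gives $\langle G,G\rangle\le2G(d_{\overline G})\le2G(d_b)$. Equality holds when $G=\Lambda^0$ and $b=\nu$. $\square$

### B. Proof of Lemma 2

By conditioning on seeds, it suffices to compare with a deterministic competing scheme. Run it on the same measurements as the mechanism, and denote its stage cost by $c_k^*=\lambda\varsigma_k^*+d(\pi_k,b_k^*)$.

Set $\varsigma_0=1$. Fix $0\le s<T$ and condition on a value of $\mathcal I_{1:s}$ with $\varsigma_s=1$. This fixes $z_{1:s}$. Let $\tau$ and $\sigma$ be the first transmission times after $s$ of the mechanism and of the competitor. Define
$$
\Phi_k=\big[\Pr(\tau>k,\sigma>k)-\kappa\Pr(\tau>k,\sigma\le k)\big]_+,
$$
so that $\Phi_s=1$.

For $k>s$ with $\Pr(\tau\ge k)>0$, let
$$
G=\Pr(\pi_k\in\cdot\,,\ \tau\ge k,\ \sigma>k),\qquad B=\Pr(\pi_k\in\cdot\,,\ \tau\ge k,\ \sigma\le k).
$$
Then $G+B=\Pr(\tau\ge k)\Lambda_k$. Since $\vartheta_k$ is independent of everything else,
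$$
\Phi_k=[G(q_k)-\kappa B(q_k)]_+ .
$$
Also,
$$
\Phi_{k-1}=\big[G(1)-\kappa B(1)+(1+\kappa)\Pr(\tau\ge k,\sigma=k)\big]_+ .
$$

On $\{\sigma>k\}$, the competitor's estimator has received nothing since time $s$. Its output is therefore a single element $b$ determined by $z_{1:s}$, however it interprets silence. Apply (4), which is homogeneous in $(G,B)$, with this $b$. Since $\Phi_k\ge0$,
$$
\Phi_{k-1}-\Phi_k\le(1+\kappa)\Pr(\tau\ge k,\sigma=k)+\frac{1+\kappa}\lambda G(d_b)\le\frac{1+\kappa}\lambda\,\mathbb E[\mathbf 1_{\tau\ge k}\,c_k^*].
$$
The outer inequality is trivial when $\Pr(\tau\ge k)=0$. As $\Phi_T\le\Pr(\tau>T)$, summation gives
$$
\lambda\Pr(\tau\le T)\le(1+\kappa)\sum_{k=s+1}^T\mathbb E[\mathbf 1_{\tau\ge k}\,c_k^*].
$$

Multiply by $\mathbf 1_{\varsigma_s=1}$, take expectations, and sum over $s=0,\dots,T-1$. Each transmission up to time $T$ has exactly one predecessor $s$, so the left side sums to $\lambda N_T$. Each time $k$ lies in exactly one interval $(s,\tau]$, so the right side sums to $(1+\kappa)\sum_{k\le T}\mathbb E\,c_k^*$. Taking the infimum over competitors proves the lemma. $\square$
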